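# The giant component of the lattice graph of a convex body

Claude

*Autonomous unpublished manuscript*

## Abstract

The lattice graph of a convex body $K\subseteq\mathbb R^n$ has the integer points of $K$ as vertices, two of them being adjacent if they are at distance 1. We determine how small its largest component can be if $K$ contains a ball of radius $r$. For $n\ge4$ and $r\ge C\sqrt n$, the worst-case fraction of vertices in the largest component is
$$\exp\big(-\Theta(n^2/r^2)\big).$$
For $n\ge 4$ and $r\le\sqrt n/25$, the fraction can be arbitrarily small. For $r\ge Cn$ we also show that the conductance is at least of order $1/(n\operatorname{diam}K)$ once sets of relative size $O(n^2/r^2)$ are disregarded. This size is optimal. The corresponding size in the theorem of Lovász and Simonovits is $n^{3/2}/r$.

## 1. Introduction

Random walks on grids were the first tool for generating random points in convex bodies in polynomial time [4, 9]. The simplest such walk moves between neighboring integer points of the body. Faigle, Gademann and Kern [5, Section 2] point out that its underlying graph may be disconnected. They also remark that a reasonably large body typically has one huge component and some small ones near the boundary. In the present paper we ask how large the body has to be for this picture to be guaranteed, and how many points the small components can hold.

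We first fix some notation. Let $K\subseteq\mathbb R^n$ be a convex body and $V:=K\cap\mathbb Z^n$. The *lattice graph* joins points of $V$ at distance 1. For $S\subseteq V$, let $f(S)$ be the number of edges between $S$ and $V\setminus S$. The *$m$-conductance* is
$$\phi_m:=\min\Big\{\frac{f(S)}{4n(|S|-m)}\ :\ m<|S|\le \tfrac12|V|\Big\}.$$
We write $v$ for the volume of $K$, $D$ for its diameter, and $\sigma$ for its surface area divided by its volume. If $K$ contains a ball of radius $r$, then $\sigma\le n/r$. The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

To our knowledge, the best previous answer is the following.

**Theorem 1.1** (Lovász and Simonovits [9]; cf. [5, Theorem 3.6]). *If $K$ contains a ball of radius $r\ge n^{3/2}$ and $m\ge3(n^{3/2}/r)v$, then $\phi_m\ge1/(4nD)$.*

In particular, there is a giant component when $r/n^{3/2}$ is large. Kannan and Vempala [7] later showed that the integer points of a polytope with $N$ facets can be sampled already for $r$ of order $n\sqrt{\log N}$. Their method rounds continuous samples and does not concern the edges of the graph. Isoperimetry for axis-parallel moves has also been studied in the continuous setting [8], where the graph is replaced by the body itself.

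Let $\gamma(n,r)$ be the infimum of the fraction of vertices in the largest component, taken over all $K\subseteq\mathbb R^n$ that contain a ball of radius $r$ and have $V\neq\emptyset$.

**Theorem 1.2.** *Let $n\ge4$. If $r\ge C\sqrt n$, then*
$$e^{-Cn^2/r^2}\le\gamma(n,r)\le e^{-cn^2/r^2}.$$
*If $r\le\sqrt n/25$, then $\gamma(n,r)=0$.*

So a component with almost all the vertices is guaranteed exactly when $r/n\to\infty$, and it then misses a fraction $\Theta(n^2/r^2)$ in the worst case. In this range we prove a stronger statement, which involves only $\sigma$.

**Theorem 1.3.** *There is an absolute constant $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, then every $S\subseteq V$ satisfies*
$$\min(|S|,|V\setminus S|)\le CD\,f(S)+C\sigma^2|V|.$$
*In particular, one component contains all but $C\sigma^2|V|$ vertices.*

The square is the main difficulty. Already for a cube, a fraction of order $\sigma$ of the vertices can lie on the boundary itself. Thus we cannot discard a boundary layer, as the proof of Theorem 1.1 does. We show instead that the vertices trapped in this layer are accounted for by its discrete curvature, and that this curvature is $O(\sigma^2v)$.

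Section 2 collects the tools. Section 3 treats the interior of $K$ and Section 4 the boundary layer. The theorems are proved in Section 5, and Section 6 gives the consequences for conductance.

## 2. Parallel bodies and random rounding

Let $h$ be the signed distance from $\partial K$, negative inside $K$:
$$h(y)=\max_{|u|=1}\Big(\langle y,u\rangle-\max_{z\in K}\langle z,u\rangle\Big).$$
It is convex and 1-Lipschitz, and it has a subgradient of length 1 at every point. Let $K_t:=\{h\le t\}$, with volume $v(t)$ and surface area $s(t)$.

**Lemma 2.1.** *For all real $t$,*
$$v\,(1+\sigma t)\le v(t)\le v\,e^{\sigma t}.$$
*Moreover, $s(t)/v(t)$ is nonincreasing where $v(t)>0$.*

*Proof.* By the coarea formula, $v'(t)=s(t)$. Surface area is monotone under inclusion of convex bodies, so $v(t)$ is convex. It is also log-concave, by the Brunn–Minkowski theorem. Now compare $v(t)$ and $\log v(t)$ with their tangents at 0. ∎

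Throughout, $g$ is a standard Gaussian vector, independent of everything else. The next lemma is a second-order counterpart of the estimate of the average local conductance in [6].

**Lemma 2.2.** *Let $A$ be a convex body with volume $v_A$ and surface area $s_A$. Then*
$$\operatorname{vol}\{y\in A:\ P(y+\lambda g\notin A)\ge\tfrac34\}\le\frac{\lambda^2s_A^2}{2v_A}.$$

*Proof.* The function $a(w):=\operatorname{vol}(A\cap(A-w))$ is even and log-concave. Hence the set of $y\in A$ with $y+w\notin A$ and $y-w\notin A$ has volume
$$a(0)-2a(w)+a(2w)\le\frac{(a(0)-a(w))^2}{a(0)}.$$
By Cauchy's projection formula, $a(0)-a(w)\le\frac12\int_{\partial A}|\langle w,\nu\rangle|$, where $\nu$ is the unit normal. For $w=\lambda g$, the square of this bound has expectation at most $\lambda^2s_A^2/4$. Finally, for a point $y$ as in the lemma, both points $y\pm\lambda g$ lie outside $A$ with probability at least $\frac12$. ∎

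We pass between $\mathbb R^n$ and $\mathbb Z^n$ by a smoothed version of the randomized rounding used in [7]. Given $y\in\mathbb R^n$, round each coordinate of $y+g$ independently to one of the two adjacent integers, preserving its mean. Call the result $X(y)$. Then $P(X(y)=x)=\kappa(y-x)$, where $\kappa$ is the density of
$$\eta:=g+U+U'$$
and $U,U'$ are independent and uniform in $[-\frac12,\frac12]^n$. Consequently, for $F\ge0$,
$$\sum_{x\in\mathbb Z^n}E\,F(x,x+\eta)=\int E\,F(X(y),y)\,dy.\tag{2.1}$$
The total variation distance between $X(y)$ and $X(y')$ is at most $|y-y'|$, since this holds for $y+g$ and $y'+g$.

Write $W\prec W'$ if $E\psi(W)\le E\psi(W')$ for all convex $\psi$. A centered variable in $[-1,1]$ is dominated in this order by a random sign, and hence by $\sqrt{\pi/2}$ times a standard Gaussian. Therefore
$$X(y)-y\prec2g,\qquad\eta\prec2g.$$
Both vectors have independent centered coordinates. If $W\prec\lambda g$, then a unit subgradient of $h$ at $y$ and the exponential Markov inequality give
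$$P\big(h(y+W)\le h(y)-t\big)\le e^{-t^2/(2\lambda^2)}\qquad(t\ge0).\tag{2.2}$$

We need only crude estimates of $|V|$. The inequality of Bokowski, Hadwiger and Wills [1] states that
$$|V|>v\,(1-\sigma/2).\tag{2.3}$$
In the other direction, (2.1), (2.2) and Lemma 2.1 give
$$|V|=\int P(X(y)\in K)\,dy\le\int_0^\infty\tfrac t4e^{-t^2/8}\,v(t)\,dt\le2e^{4\sigma^2}v.\tag{2.4}$$

Finally, put $h_\lambda(y):=E\,h(y+\lambda g)$. This function is convex and 1-Lipschitz in $y$, and convex and nondecreasing in $\lambda\ge0$. Fix $b:=800$.

**Lemma 2.3.** *Let $W\prec\lambda g$ have independent centered coordinates, and let $W^{(j)}$ retain the first $j$ of them, in any fixed order. Let $\psi$ be convex and 1-Lipschitz. Then, with probability at least $1-\lambda/b$,*
$$\psi(y+W^{(j)})\le E\psi(y+\lambda g)+b\quad\text{for all }j.$$

*Proof.* The sequence $\big(\psi(y+W^{(j)})-E\psi(y+\lambda g)\big)_+$ is a submartingale. Its final expectation does not decrease when $W$ is replaced by $\lambda g$, and it is then at most $\lambda$ by the Gaussian Poincaré inequality. Apply Doob's inequality. ∎

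## 3. The core

Define
$$Q:=\{y\in\mathbb R^n:h_4(y)\le-b\},\qquad V^\circ:=\{x\in\mathbb Z^n:h_5(x)\le-2b\}.$$
The set $Q$ is convex, and $V^\circ\subseteq Q\subseteq K$. We use the following isoperimetric inequality [9, 3]. If a convex body of diameter at most $D$ is partitioned into measurable sets $A_0,A_*,A_1$, then
$$\operatorname{dist}(A_0,A_1)\cdot\min(\operatorname{vol}A_0,\operatorname{vol}A_1)\le D\operatorname{vol}A_*.\tag{3.1}$$

**Proposition 3.1.** *For every $S\subseteq V$,*
$$\min(|V^\circ\cap S|,|V^\circ\setminus S|)\le CD\,f(S).$$
*In particular, $V^\circ$ lies in one component.*

*Proof.* We may assume $V^\circ\ne\emptyset$, so that $D\ge1$. Join two lattice points $x,x'$ by the path that corrects the coordinates $1,\dots,n$ in turn. By convexity, this path lies in $K$ if its corners do.

Consider the measure on triples $(x,y,x')$ with density $\kappa(y-x)\kappa(y-x')$. It has two descriptions.

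(a) The point $y$ has Lebesgue measure, and $x,x'$ are independent copies of $X(y)$.

(b) The point $x$ has counting measure, $y=x+\eta$, and $x'=X(y)$.

In (b), the vector $w=x'-x$ has independent centered coordinates, its law does not depend on $x$, and $w\prec3g$.

Call a triple *crossing* if its path lies in $K$ and exactly one of $x,x'$ belongs to $S$. Let $\Gamma$ be the measure of the crossing triples. By (b) and translation invariance, the triples whose path uses a given edge in direction $i$ have measure $E|w_i|\le3$. Hence
$$\Gamma\le3f(S).$$

Next we check that paths from the core rarely leave $K$. Given $y\in Q$ in (a), each corner is the midpoint of two points: $y$ plus twice an initial part of $x'-y$, and $y$ plus twice a final part of $x-y$. Two applications of Lemma 2.3 with $\lambda=4$ show that the path leaves $K$ with probability at most $0.01$.

Given $x\in V^\circ$ in (b), Lemma 2.3 applied to $w$ gives the same bound. Applied to $\psi=h_4$ and $W=\eta$, it also gives $P(y\notin Q)\le0.01$.

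Let $p(y):=P(X(y)\in S)$, which is 1-Lipschitz. Partition $Q$ into $A_0=\{p\le\frac13\}$, $A_1=\{p\ge\frac23\}$ and the rest $A_*$. Given $y\in A_*$, the triple is crossing with probability at least $\frac49-0.01>\frac13$. Thus $\operatorname{vol}A_*\le3\Gamma$, and (3.1) yields
$$\min(\operatorname{vol}A_0,\operatorname{vol}A_1)\le9D\Gamma.$$

Suppose the minimum is attained by $A_1$, and let $x\in V^\circ\cap S$. If $P(y\in A_1\cup A_*)\le\frac14$ in (b), then $P(y\in A_0)\ge0.74$. In that case the triple is crossing with probability at least $\frac23\cdot0.74-0.01>\frac14$. Summing over $x$, we obtain
$$|V^\circ\cap S|\le4\big(\operatorname{vol}(A_1\cup A_*)+\Gamma\big)\le CD\,f(S).$$
If the minimum is attained by $A_0$, the same argument bounds $|V^\circ\setminus S|$. ∎

**Proposition 3.2.** *If $K$ contains a ball of radius $r\ge C\sqrt n$, and $L:=n/r$, then $|V^\circ|\ge\frac14e^{-C(L+L^2)}v$.*

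*Proof.* If $h_6(y)\le-3b$, then Lemma 2.3 with $\psi=h_5$ shows that $X(y)\in V^\circ$ with probability at least $\frac12$. By (2.1),
$$|V^\circ|\ge\tfrac12\operatorname{vol}\{h_6\le-3b\}.$$

Put $t:=72L+3b$. Our assumption on $r$ ensures $t\le r/2$. Let $A$ be obtained by shrinking $K$ by the factor $1-t/r$ about the center of the ball. Then
$$h\le-t\ \text{ on }A,\qquad s_A\le2Lv_A,\qquad v_A\ge e^{-2Lt}v.$$
The heat equation and the divergence theorem give
$$\int_A(h_6-h)=\frac12\int_0^{36}\!\!\int_A\operatorname{div}\nabla h_{\sqrt\tau}\,dy\,d\tau\le18s_A\le36Lv_A.$$
Since $h_6\ge h$, we have $h_6-h\le72L$ on at least half of $A$. There $h_6\le-3b$. ∎

A vertex far from $\partial K$ need not belong to $V^\circ$, because it may lie near a sharp corner. Such vertices are rare.

**Proposition 3.3.** *If $\sigma\le1/(6b)$, then $|(V\cap K_{-3b})\setminus V^\circ|\le C\sigma^2v$.*

*Proof.* Let $\rho:=h_{12}-h$, and call $y$ *rough* if $\rho(y)\ge25$. Suppose that $y$ is rough and $j-1<h(y)\le j$. Then $y\in K_j$, and Chebyshev's inequality gives $P(y+12g\in K_j)\le\frac14$.

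For $j\ge-3b$, Lemma 2.1 gives $s(j)/v(j)\le s(-3b)/v(-3b)\le2\sigma$. So Lemma 2.2 yields
$$\operatorname{vol}\{y\text{ rough}:\ j-1<h(y)\le j\}\le288\,\sigma^2v\,e^{\sigma j}.\tag{3.2}$$

Now let $x$ be a lattice point with $h(x)\le-3b$ and $h_5(x)>-2b$. Put $y:=x+\eta+5g$ and $\mu:=E\,h(y)$. Then
$$-2b<h_5(x)\le\mu\le h_6(x).$$
By Jensen's inequality and the convexity of $h_\lambda$ in $\lambda$,
$$E\rho(y)\ge h_{12}(x)-\mu\ge2h_6(x)-h(x)-\mu\ge\mu-h(x)>b.$$
The law of $y$ has Poincaré constant at most $26+2/\pi^2<36$. Hence $h(y)$ and $\rho(y)$ have standard deviations at most 6 and 12. With probability at least $\frac12$, therefore, $y$ is rough and $h(y)>-3b$.

We sum over $x$ and apply (2.1). Given $y$, the point $x$ is distributed as $X(y+5g)$, and $X(y+5g)-y\prec6g$. By (2.2) and (3.2), the number of points $x$ is at most
$$2\int_{y\text{ rough},\ h(y)>-3b}e^{-(h(y)+3b)^2/72}\,dy\ \le\ 576\,\sigma^2v\sum_{j>-3b}e^{\sigma j-(j-1+3b)^2/72}\ \le\ C\sigma^2v.\qquad∎$$

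## 4. The boundary layer

Let
$$\Delta h(x):=\sum_{i=1}^n\big(h(x+e_i)+h(x-e_i)-2h(x)\big)$$
be the discrete Laplacian of $h$. It is nonnegative, and it measures the curvature of the level sets of $h$. The first lemma says that a large set of vertices must reach deep into $K$, have many outgoing edges, or carry much curvature.

**Lemma 4.1.** *For every $T\subseteq V$,*
$$|T|\le2\,|T\cap K_{-3b}|+Cf(T)+C\sum_{x\in\mathbb Z^n,\ -6b-3<h(x)\le0}\Delta h(x).$$

*Proof.* Let $u$ be a unit subgradient of $h$ at $x$. In direction $i$, one of the two neighbors of $x$ is higher than $x$ by at least $|u_i|$. At most one neighbor is lower, and by at most $|u_i|$. Summing over all neighbors $x'$ in $\mathbb Z^n$, we get
$$\sum_{x'}\big(h(x')-h(x)\big)_+^2\ge1,\qquad\sum_{x'}\big(h(x)-h(x')\big)_+^2\le1.\tag{4.1}$$

For $t\le0$, let $\theta(t):=\big(3b+2-|t+3b+1|\big)_+$. This function is 1-Lipschitz, equals $1-t$ on $[-3b-1,0]$, and vanishes for $t\le-6b-3$. Expand
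$$\Sigma:=\sum_{x\in T}\theta(h(x))\,\Delta h(x)$$
as a sum over the edges of $\mathbb Z^n$ that meet $T$. Let $\delta\in[0,1]$ be the difference of the heights of the endpoints of an edge. There are four cases.

- If both endpoints are in $T$ and the upper one is outside $K_{-3b}$, the edge contributes exactly $\delta^2$.
- If both endpoints are in $T\cap K_{-3b}$, it contributes at least $-\delta^2$.
- If one endpoint is outside $K$, then $\theta\ge1$ at the other, and the edge contributes at least $\delta\ge\delta^2$.
- If one endpoint is in $V\setminus T$, it contributes at least $-(3b+2)\ge\delta^2-(3b+3)$.

Apply the first inequality of (4.1) at the points of $T\setminus K_{-3b}$, and the second at the points of $T\cap K_{-3b}$. This gives
$$\Sigma\ge|T\setminus K_{-3b}|-|T\cap K_{-3b}|-(3b+3)f(T).$$
Since $0\le\theta\le3b+2$, the lemma follows. ∎

It remains to bound the curvature in a layer of constant thickness. Its continuous analogue is a difference of two surface areas, of order $\sigma^2v$. Replacing a lattice sum by an integral, however, normally costs an error of order $\sigma v$.

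We avoid this error with a weight of small exponential type, as in the Beurling–Selberg method [10]. For such a weight, the error is bounded by a fraction of the curvature itself. We then replace sums by integrals one coordinate at a time, an idea that goes back to Davenport [2].

To construct the weight, let $q(z):=(z-\sin z)/z^3$. This function is entire and satisfies $|q(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$. On the real line, $q(t)\ge c/(1+t^2)$. Hence
$$|q(z)|^2\le Ce^{6|z-t|}q(t)^2\qquad(z\in\mathbb C,\ t\in\mathbb R).$$
Cauchy's estimate on the circle of radius $j$ about $t$ gives $|(q^2)^{(j)}(t)|\le C_1^j\,q(t)^2$ for all $j\ge1$, with an absolute constant $C_1$. For $\sigma\le\frac1{10}$, put
$$\chi_0(t):=q\big(t/(10C_1)\big)^2,\qquad\chi(t):=e^{-\sigma t}\chi_0(t).$$
Then $\int(1+t^2)\chi_0(t)\,dt\le C$, and Leibniz's rule gives
$$|\chi^{(j)}|\le5^{-j}\chi\qquad(j\ge0).\tag{4.2}$$

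**Lemma 4.2.** *Let $\psi:\mathbb R\to\mathbb R$ be smooth and convex, with $|\psi'|\le1$, $\psi''$ bounded, and $\psi(x)-|x|$ bounded below. For $p\in\{0,2\}$, the function $u_0:=\chi'(\psi)\,(\psi')^p$ satisfies*
$$\Big|\sum_{k\in\mathbb Z}u_0(k)-\int u_0\Big|\le\frac14\int\chi(\psi)\,\psi''.$$

*Proof.* Put $u_j:=\chi^{(j+1)}(\psi)(\psi')^{j+p}$. Then $u_j'=u_{j+1}+r_j$, where by (4.2)
$$|r_j|\le(j+2)\,5^{-j-1}\chi(\psi)\,\psi''.$$
Let $P_1(x):=x-\lfloor x\rfloor-\frac12$, and let $P_{j+1}$ be the periodic primitive of $P_j$ with mean zero. Then $|P_j|\le2^{-j}$. Euler's summation formula and repeated integration by parts give
$$\sum_ku_0(k)-\int u_0=\int P_1u_0'=\sum_{j\ge0}(-1)^j\int P_{j+1}r_j.$$
Here all boundary terms vanish by exponential decay, and the remainders $\int P_ju_j$ tend to 0 by (4.2). Finally, $\sum_{j\ge0}(j+2)10^{-j-1}<\frac14$. ∎

**Proposition 4.3.** *If $\sigma\le\frac1{10}$, then*
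$$\sum_{x\in\mathbb Z^n}\chi(h(x))\,\Delta h(x)\le C\sigma^2v.$$

*Proof.* For $I\subseteq\{1,\dots,n\}$, let $\mu_I$ be the product of counting measure on $\mathbb Z$ in the coordinates of $I$ and Lebesgue measure in the others. By Fubini's theorem, almost every $\tau\in\mathbb R^n$ has the property that $h(\tau+\cdot)$ is differentiable $\mu_I$-almost everywhere for all $I$. Fix such a $\tau$, and put $\psi(x):=h_\varepsilon(\tau+x)$ with $\varepsilon>0$. By dominated convergence,
$$R_\varepsilon:=\sum_I\int\chi(\psi)\,(1-|\nabla\psi|^2)\,d\mu_I\ \longrightarrow\ 0\qquad(\varepsilon\to0).$$

For $0\le t\le1$, let $\lambda_t$ be $1-t$ times Lebesgue measure on $\mathbb R$ plus $t$ times counting measure on $\mathbb Z$. Then $\lambda_t^n\le\sum_I\mu_I$. Define
$$M(t):=\sum_{i=1}^n\iint\chi(\psi)\,\partial_i^2\psi\ dx_i\,d\lambda_t^{n-1},\qquad F(t):=-\int\chi'(\psi)\,d\lambda_t^n,$$
where $\lambda_t^{n-1}$ acts on the coordinates other than $x_i$. Both functions are polynomials in $t$ with finite coefficients.

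Integration by parts in $x_i$ gives
$$M(t)=-\sum_i\iint\chi'(\psi)\,(\partial_i\psi)^2\,dx_i\,d\lambda_t^{n-1}.$$
By Lemma 4.2 with $p=2$, replacing each $dx_i$ by $d\lambda_t$ changes this sum by at most $\frac14M(t)$. The new sum is $-\int\chi'(\psi)|\nabla\psi|^2\,d\lambda_t^n$. Therefore
$$M(t)\le F(t)+R_\varepsilon+\tfrac14M(t).$$
On the other hand, differentiating $\lambda_t^n$ factor by factor and using Lemma 4.2 with $p=0$ gives $F'(t)\le\frac14M(t)$. Together, these two inequalities imply
$$\max_{0\le t\le1}M(t)\le2\big(F(0)+R_\varepsilon\big).$$

The second difference of $\psi$ at $x$ in direction $i$ equals $\int_{-1}^1(1-|s|)\,\partial_i^2\psi(x+se_i)\,ds$. By (4.2), we have $\chi(\psi(x))\le2\chi(\psi(x+se_i))$ for $|s|\le1$. Hence
$$\sum_x\chi(\psi(x))\,\Delta\psi(x)\le2M(1).$$
Now let $\varepsilon\to0$, and then let $\tau\to0$ through admissible values. Fatou's lemma yields
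$$\sum_x\chi(h(x))\,\Delta h(x)\le-4\int\chi'(h(y))\,dy=4\int\chi''(t)\,v(t)\,dt.$$

Write $v(t)=v\,e^{\sigma t}\omega(t)$. Lemma 2.1 implies $1-\sigma^2t^2\le\omega(t)\le1$. Moreover,
$$\int\chi''(t)e^{\sigma t}\,dt=\sigma^2\int\chi_0,\qquad|\chi''(t)|\,e^{\sigma t}\le\chi_0(t).$$
Thus $\int\chi''(t)v(t)\,dt\le\sigma^2v\int(1+t^2)\chi_0(t)\,dt\le C\sigma^2v$. ∎

## 5. The giant component

*Proof of Theorem 1.3.* Take $\sigma_0\le1/(6b)$. Then $D\ge1$ by Lemma 2.1, and $v\le2|V|$ by (2.3). By Proposition 3.1, one of the sets $T\in\{S,V\setminus S\}$ satisfies $|T\cap V^\circ|\le CD\,f(S)$. Proposition 3.3 then gives
$$|T\cap K_{-3b}|\le CD\,f(S)+C\sigma^2v.$$
Since $\chi\ge c$ on $[-6b-3,0]$, Proposition 4.3 bounds the last sum in Lemma 4.1 by $C\sigma^2v$. As $f(T)=f(S)$, that lemma yields the required inequality.

Now decrease $\sigma_0$ so that $C\sigma_0^2<\frac13$. If all components had fewer than $|V|/3$ vertices, some union $S$ of components would have size between $|V|/3$ and $2|V|/3$. This is impossible, because $f(S)=0$. So some component has at least $|V|/3$ vertices. Applying the inequality to it proves the last assertion. ∎

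The upper bounds in Theorem 1.2 come from bodies whose mass is concentrated over the tip of a cone. The cone is chosen so that its tip has no lattice neighbors.

**Example 5.1.** For $d\ge2$ and $u\in\mathbb R^d$, put $\ell(u):=d^{-1/2}\sum_iu_i$, and let
$$P:=\{u\in\mathbb R^d:\ \ell(u)\ge\tfrac34|u|\}.$$
By the Cauchy–Schwarz inequality, a nonzero $u\in P\cap\mathbb Z^d$ has at least $9d/16$ nonzero coordinates. Thus $\pm e_i\notin P$, and every such $u$ satisfies
$$\|u\|_1\ge\frac{9d}{16},\qquad\ell(u)\ge\frac{9\sqrt d}{16},\qquad\ell(u)\ge\frac{3\|u\|_1}{4\sqrt d}.\tag{5.1}$$
For an integer $R\ge2r$, define
$$K':=\Big\{(u,w)\in P\times\mathbb R^k:\ \frac{\ell(u)}{8r}+\frac{\|w\|_\infty}{R}\le1\Big\},$$
$$K'':=\big\{(u,w,z)\in K'\times\mathbb R:\ |z-w_1|\le\ell(u)\big\}.$$
Let $a$ be the unit vector in direction $(1,\dots,1)$. Each body contains the ball of radius $r$ whose center has $u=3ra$ and all other coordinates zero.

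In both lattice graphs, no edge leaves the set $\{u=0\}$. In $K''$, moreover, $w_1$ is constant on each component inside that set. Such a component therefore holds a fraction at most $1/(2R+1)$ of the vertices.

As $R\to\infty$, the number of lattice points of $K'$ over a lattice point $u\in P$, divided by the number over $0$, tends to
$$W(u):=\big(1-\ell(u)/8r\big)_+^k.$$
For $K''$ the limit is at most $(2\ell(u)+1)W(u)$. Only finitely many $u$ occur.

*Proof of Theorem 1.2.* Put $L:=n/r$, so that $\sigma\le L$.

We start with the lower bound. If $L$ is below a small absolute constant, Theorem 1.3 gives a component of relative size at least $1-CL^2\ge e^{-2CL^2}$. Otherwise, Propositions 3.1 and 3.2 together with (2.4) give a component of relative size at least $\frac18e^{-C(L+L^2)}\ge e^{-CL^2}$.

For the upper bounds we distinguish three cases. In the first two we will have $k\ge n/2$, and hence $W(u)\le e^{-L\ell(u)/16}$.

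*Case 1: $r\ge\sqrt n$ and $L\le300$.* Take $K'$ with $d=2$ and $k=n-2$. By (5.1),
$$\sum_uW(u)\le\sum_{u\in\mathbb Z^2}e^{-L\|u\|_1/32}\le C/L^2.$$
We have $W(0)=1$ and $W(1,1)\ge e^{-L}\ge c$. So for large $R$, both $\{u=0\}$ and its complement hold a fraction at least $cL^2$ of the vertices. The largest component misses one of these two sets. Therefore $\gamma(n,r)\le1-cL^2\le e^{-cL^2}$.

*Case 2: $r\ge\sqrt n$ and $L>300$.* Take $K''$ with $d=\lfloor(L/200)^2\rfloor\ge2$ and $k=n-d-1$. Since $L^2\le n$, we have $k\ge n/2$. For nonzero $u\in P\cap\mathbb Z^d$, (5.1) gives
$$(2\ell(u)+1)W(u)\le e^{-L\ell(u)/20}\le e^{-7\|u\|_1}\le e^{-45d/16}\,e^{-2\|u\|_1}.$$
The sum over these $u$ is at most $e^{-45d/16}(\coth1)^d\le e^{-2d}$. In the limit $R\to\infty$, this bounds the total fraction of vertices outside $\{u=0\}$, while the components inside become negligible. Thus $\gamma(n,r)\le e^{-2d}\le e^{-(L/200)^2}$.

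*Case 3: $r\le\sqrt n/25$.* Take $K''$ with $d=n-2$ and $k=1$. Then $8r<9\sqrt d/16$, so by (5.1) all vertices have $u=0$. Letting $R\to\infty$ gives $\gamma(n,r)=0$. ∎

**Remarks.** (i) We have not optimized the constants, and we do not locate the transition between $r=\sqrt n/25$ and $r=C\sqrt n$.

(ii) Theorem 1.1 also covers the *weak* lattice graphs of [5, 9], whose vertices near $\partial K$ may be chosen arbitrarily. Our results concern the exact set $K\cap\mathbb Z^n$.

## 6. Applications

Mixing estimates of the type used in [5, 9] require a lower bound on $\phi_m$, and their accuracy is limited by the ratio $m/|V|$. We can now give the optimal order of this ratio.

**Corollary 6.1.** *Let $n\ge4$ and $r\ge Cn$.*

(i) *If $K$ contains a ball of radius $r$ and $m\ge C(n/r)^2|V|$, then $\phi_m\ge c/(nD)$.*

(ii) *Some $K$ containing a ball of radius $r$ has $\phi_m=0$ for all $m\le c(n/r)^2|V|$.*

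*Proof.* If $m<|S|\le|V|/2$, Theorem 1.3 gives $|S|-m\le CD\,f(S)$, which proves (i). For (ii), use the body of Case 1, and let $S$ be the smaller of $\{u=0\}$ and its complement. ∎

Part (i) also applies to the walk of Dyer, Frieze and Kannan [4] on the unit cubes that meet $K$, with no smoothness assumption on $K$. Indeed, the cube $x+[0,1]^n$ meets $K$ exactly when $x\in K+[-1,0]^n$. So the graph of that walk is the lattice graph of a body that contains $K$ and has diameter at most $D+\sqrt n$.

## References

[1] J. Bokowski, H. Hadwiger and J.M. Wills, Eine Ungleichung zwischen Volumen, Oberfläche und Gitterpunktanzahl konvexer Körper im n-dimensionalen euklidischen Raum, Math. Z. 127 (1972) 363–364.

[2] H. Davenport, On a principle of Lipschitz, J. London Math. Soc. 26 (1951) 179–183.

[3] M. Dyer and A. Frieze, Computing the volume of convex bodies: a case where randomness provably helps, Proc. Sympos. Appl. Math. 44 (1991) 123–169.

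[4] M. Dyer, A. Frieze and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, J. ACM 38 (1991) 1–17.

[5] U. Faigle, N. Gademann and W. Kern, A random polynomial time algorithm for well-rounding convex bodies, Discrete Appl. Math. 58 (1995) 117–144.

[6] R. Kannan, L. Lovász and M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Structures Algorithms 11 (1997) 1–50.

[7] R. Kannan and S. Vempala, Sampling lattice points, Proc. 29th ACM STOC (1997) 696–700.

[8] A. Laddha and S. Vempala, Convergence of Gibbs sampling: coordinate hit-and-run mixes fast, arXiv:2009.11338.

[9] L. Lovász and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, Proc. 31st IEEE FOCS (1990) 346–354.

[10] J.D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12 (1985) 183–216.
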